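\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\bar{\mathbb{E}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\CN}{\mathcal{C}_N}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\hth}{\widehat{\theta}}

\title{\bf Online Inference in High-dimensional Generalized Linear Models with Drifting Coefficients: A Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online inference for one coefficient of a high-dimensional generalized linear model when the coefficients and the covariate distribution change at unknown times. We construct a one-pass estimator of the time average of the target coefficient, which is the coefficient itself when only the nuisance coefficients move. Suppose that, over $N$ observations, at most $s$ of the $p$ coefficients are active at any time, and that the coefficients undergo $S$ coordinate changes with total variation $V$. For $p\ge N^{1+c}$, the estimator is asymptotically normal at rate $\sqrt N$ if
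\[
s\log p+\min\{S\log p,\ (Ns)^{1/3}(V\log p)^{2/3}\}=o(\sqrt N).
\]
In logistic regression this condition is also necessary, even for offline procedures. The estimator does not use $s$, $S$ or $V$, allows arbitrary batches, and needs no sparsity of the inverse information matrix. For a homogeneous stream, a second tuning attains the variance of the offline debiased lasso with $\mathcal O(p\log N)$ storage, under much weaker sparsity conditions than the online debiased lasso of Luo, Han, Lin and Huang.
\end{abstract}

\noindent{\it Keywords:} Confidence interval, exponential weights, high-dimensional data, minimax rate, non-homogeneous stream, online debiasing.

\section{Introduction}

Many data sets are collected as streams that run for months or years. Their analysis must be refreshed as records arrive, usually without returning to earlier records. Over such a period the population changes, and some predictors gain relevance while others lose it. This paper asks how much change a high-dimensional generalized linear model (GLM) can undergo before real-time inference on one of its coefficients becomes impossible.

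Recursive estimation begins with \citet{RM51}. In fixed dimension, \citet{Sch16} and \citet{LS20} showed how to update estimates and standard errors from summaries of past batches. For static high-dimensional data, confidence intervals are provided by the debiased lasso \citep{ZZ14,vdG14,JM14}. Its limits in terms of sparsity were determined by \citet{CG17} for linear models and studied by \citet{CGM23} for binary responses.

\citet{LHLH21} joined these two lines of work in their online debiased lasso (ODL). Consider $b$ batches containing $N$ independent and identically distributed (i.i.d.) observations. Let $s_0$ be the sparsity of the coefficient vector, and $s_r$ the off-diagonal sparsity of the $r$-th column of the inverse information matrix. Their main result, Theorem 3, gives asymptotic normality when the first batch is large enough and, for some $\epsilon>0$,
\begin{equation}\label{eq:old}
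b=o(\log N),\qquad s_0^2\log p\,\log N=o(N^{1/2-\epsilon}),\qquad s_0s_r\log p=o(N^{1/2-\epsilon}).
\end{equation}
ODL stores a $p\times p$ matrix. \citet{Han24} reduced the storage to $\mathcal O(p)$ with stochastic gradient versions of the lasso and the nodewise lasso. \citet{Gao26} removed the restriction on $b$ for estimation, with batch sizes at least of order $s_0\log p$. \citet{Ham26} used a similar correction to obtain Wald and score tests, under a minimum signal condition on the nuisance coefficients. \citet{Shen26} allowed dependent covariates in linear models. In all of these papers the coefficient vector is fixed. \citet{CH18} treated time-varying coefficients in high-dimensional linear models, by offline kernel smoothing. The extension of online inference to non-homogeneous streams is the first open problem listed by \citet{LHLH21}.

A better approximation to the pooled likelihood cannot solve this problem. Take logistic regression with covariates uniform on $\{-1,1\}^p$. Let the coefficient vector be $(1,1,0,\dots,0)$ in the first half of the stream and $(1,-1,0,\dots,0)$ in the second. The first coefficient always equals one, but the pooled regression function is exactly logistic with coefficient vector $(0.80\ldots,0,\dots,0)$. The nuisance coefficients therefore have to be followed through time, including changes too small or too brief to be located. The information matrix moves with them. Three questions arise: (i) can debiasing be done without estimating this moving matrix? (ii) how much drift is compatible with inference at rate $\sqrt N$? (iii) does a one-pass procedure tolerate less drift than an offline one?

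Our contributions answer these questions. (i) We give a one-pass estimator that is asymptotically normal under abrupt and gradual drift, with dependent covariates, arbitrary batches and no sparsity of the inverse information matrix (Theorem \ref{thm:normal}). (ii) For logistic regression in high dimensions, we show that our condition on the drift is necessary for every procedure, online or offline, with no logarithmic gap (Theorem \ref{thm:minimax} and Corollary \ref{cor:iff}). (iii) For homogeneous streams we obtain the offline asymptotic variance with $\mathcal O(p\log N)$ storage, and replace \eqref{eq:old} by $s_0=o(\sqrt N/L)$ and $s_r=o(N/L)$, where $L\asymp\log(pN)\log N$ (Corollary \ref{cor:iid}).

The estimator runs two copies of an online learner whose scores are perturbed in opposite directions. Their average estimates the coefficients, and their difference supplies the debiasing weight. To our knowledge this construction and the drift threshold are new. Several ingredients are not. One-step corrections with predictable nuisance estimates appear in \citet{vdLL14} and \citet{Shi21}, and weights that balance covariates in \citet{JM14} and, sequentially, \citet{Des18}. Our choice of weight follows the principle of approachability \citep{Bla56} and defensive forecasting \citep{VTS05}. The learner combines exponential weights on quadratic surrogates \citep{vdH18}, sparsity priors \citep{Ger13}, and restarts with limited lifetimes \citep{HW98,HS09,GLL12}; see also \citet{Li26}. \citet{GW17} used strong convexity of the risk to make sparse online learning tractable. The exponents in $N^{1/3}V^{2/3}$ are familiar from forecasting under a total variation bound \citep{BW19}. The lower bound combines the sparse mixture method \citep{ITV10,CG17} with the attenuation caused by omitted covariates \citep{GWP84}.

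Section \ref{sec:method} describes the procedure, and Section \ref{sec:theory} gives the upper and lower bounds. Section \ref{sec:disc} discusses limitations. The proofs are collected in the Appendix.

\subsection{Notation}
We write $\|u\|_0$ for the number of nonzero entries of a vector $u$, and $e_r$ for the $r$-th unit vector. Given a filtration $(\F_t)$, put $\E_{t-1}=\E(\cdot\mid\F_{t-1})$. A path $(u_t)$ is predictable if each $u_t$ is $\F_{t-1}$-measurable. Throughout, $p,N\ge2$. The letters $c,C$ denote positive constants that may change between occurrences. They depend only on the constant $K$ of Assumption \ref{ass} and, where it is used, on the exponent $\gamma$. Limits are taken as $N\to\infty$ with $K$ and $\gamma$ fixed; everything else may depend on $N$.

\section{Methodology}\label{sec:method}

Suppose that batches $\mathcal D_1,\dots,\mathcal D_b$ with $N=N_b$ observations in total have arrived. List the observations as $(x_t,y_t)\in\mathbb R^p\times\mathbb R$ in order of collection. They are adapted to a filtration $(\F_t)$ and satisfy
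\[
y_t=g(x_t^\top\beta_t^0)+\varepsilon_t,\qquad \E(\varepsilon_t\mid\F_{t-1},x_t)=0,
\]
where $g$ is known and $\beta^0=(\beta^0_t)$ is an unknown predictable path. For a fixed index $r$, the target is
\[
\theta_N=\frac1N\sum_{t=1}^N\beta^0_{t,r}.
\]
If the $r$-th coefficient does not move, $\theta_N$ is its common value. We process one observation at a time, so the batch boundaries play no role.

The linear predictors $x_t^\top\beta_t^0$ will be assumed to lie in a known compact interval $I$. Outside $I$ we replace $g$ by its tangent lines at the endpoints. This does not alter the model.

\subsection{Online tracking estimator}\label{sec:tracker}

A \emph{tracker} outputs a vector $m_t\in\mathbb R^p$ at time $t$ and then receives a score $G_t\in\mathbb R^p$. It has parameters $R,\eta,\lambda>0$ and an integer $q\ge2$. For each coordinate $k$ it maintains a probability measure on $[-R,R]$, initially the point mass at zero. This measure is the sum of an atom at zero and of continuous components labelled by their birth times.

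For an integer $\tau\ge1$, let $q^j$ be the largest power of $q$ dividing $\tau$, and let $\mathrm{next}(\tau)$ be the first multiple of $q^{j+1}$ after $\tau$. At time $t$ the tracker performs three steps.
\begin{itemize}
\item Step 1. In each coordinate, delete the components whose birth time $\tau$ has $\mathrm{next}(\tau)=t$. Add a new component, uniform on $[-R,R]$ with mass $\alpha_t=1/(pt^2)$. Normalize to obtain $\pi'_{t,k}$.
\item Step 2. Form the probability measures $\pi_{t,k}(du)\propto e^{-\nu_tu^2}\pi'_{t,k}(du)$, where $\nu_t\ge0$ is the smallest number for which $\sum_k\int u^2d\pi_{t,k}\le R^2$. Output $m_{t,k}=\int u\,d\pi_{t,k}$.
\item Step 3. On receiving $G_t$, multiply $\pi_{t,k}$ by $\exp\{f_{t,k}(u)\}$ and normalize, where
\[
f_{t,k}(u)=\eta G_{t,k}(u-m_{t,k})-(\eta^2G_{t,k}^2+\eta\lambda)(u-m_{t,k})^2 .
\]
\end{itemize}
The sum in Step 2 is continuous and nonincreasing in $\nu_t$, and it tends to zero because of the atoms. Hence $\nu_t$ exists, and the sum equals $R^2$ whenever $\nu_t>0$.

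\subsection{Online debiased estimator}

We run two trackers, with outputs $m_t^+$ and $m_t^-$, and set
\begin{equation}\label{eq:twin}
\hb_t=\frac{m_t^++m_t^-}2,\qquad d_t=\frac{m_t^+-m_t^-}2,\qquad \hw_t=g'(x_t^\top\hb_t).
\end{equation}
Let $B_t=K^3/\sqrt{\hw_t}$, and let $\rho_t\ge0$ be a deterministic sequence. The debiasing weight is
\begin{equation}\label{eq:z}
z_t=\max\{-B_t,\ \min(B_t,\ x_t^\top d_t/\rho_t)\}.
\end{equation}
For $\rho_t=0$ this means $z_t=B_t$ if $x_t^\top d_t\ge0$, and $z_t=-B_t$ otherwise. The two trackers receive the scores
\begin{equation}\label{eq:G}
G_t^\pm=x_t\{y_t-g(x_t^\top m_t^\pm)\}\pm a_t,\qquad a_t=e_r-\hw_tz_tx_t .
\end{equation}
The estimator and its variance estimate are
\begin{equation}\label{eq:est}
\hth_N=\frac1N\sum_{t=1}^N\Big[\hb_{t,r}+z_t\{y_t-g(x_t^\top\hb_t)\}\Big],\qquad
\widehat\sigma_N^2=\frac1N\sum_{t=1}^Nz_t^2\{y_t-g(x_t^\top\hb_t)\}^2 .
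\end{equation}

To see why two trackers are used, note that the first-order bias of $N\hth_N$ is $-\sum_ta_t^\top(\beta_t^0-\hb_t)$. Each tracker does nearly as well against its scores as the true path does. For the first tracker this bounds $\sum_ta_t^\top(\beta_t^0-m_t^+)$ from above. For the second it bounds $\sum_ta_t^\top(\beta_t^0-m_t^-)$ from below. Up to a small error, the bias therefore lies between $\pm\sum_ta_t^\top d_t$. The weight \eqref{eq:z} makes the conditional mean of $a_t^\top d_t$ at most $C\rho_t$, whatever the current information matrix is.

\subsection{Tuning}
We always take
\[
R=2K^2+3,\qquad \lambda=\frac1{6K^3},\qquad \eta=\frac{\lambda}{90K^{10}R^2}.
\]
Two choices of $\rho_t$ are analyzed. The choice $\rho_t=0$ requires no sparsity or stability of the inverse information matrix. The choice $\rho_t=t^{-1/2}$ gives the offline variance under a mild extra condition. The base $q$ enters our bounds through
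\[
L=(1+\log_qN)\log(pN).
\]
No tuning parameter depends on the sparsity or on the amount of drift.

\subsection{Algorithm}
For each observation in the current batch:
\begin{enumerate}
\item Run Steps 1 and 2 of both trackers.
\item Compute \eqref{eq:twin}--\eqref{eq:G} and update the two running sums in \eqref{eq:est}.
\item Run Step 3 of both trackers and discard the observation.
\end{enumerate}
At the end of the batch, report $\hth_N$ with standard error $\widehat\sigma_N/\sqrt N$.

\begin{remark}\label{rem:memory}
The density of each continuous component is the exponential of a quadratic, so three numbers describe it. At any time, at most $q-1$ living components of a coordinate share a value of $j$. The storage is thus $\mathcal O\{pq(1+\log_qN)\}$ real numbers. An update needs only moments of truncated normal laws and the solution of one monotone scalar equation per tracker. With $q=2$, the storage is $\mathcal O(p\log N)$ and $N$ need not be known. With $q=\lceil N^\gamma\rceil$ for a fixed $\gamma>0$, the storage is $\mathcal O(pN^\gamma)$ and $L\le C\log(pN)$.
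\end{remark}

\section{Asymptotic properties}\label{sec:theory}

Define the conditional information matrix and the oracle weight by
\[
w_t=g'(x_t^\top\beta^0_t),\quad J_t=\E_{t-1}(w_tx_tx_t^\top),\quad \Theta_t=J_t^{-1},\quad v_t^0=\Theta_te_r,\quad z_t^0=x_t^\top v_t^0 .
\]

\begin{assumption}\label{ass}
There are a known $K\ge1$ and a known closed interval $I\subset[-K,K]$ such that the following hold almost surely for all $t$.

(A1) $\|x_t\|_\infty\le K$, $\E(\varepsilon_t^4\mid\F_{t-1},x_t)\le K^4$, and $\E(\varepsilon_t^2\mid\F_{t-1},x_t)=\phi w_t$ for an unknown constant $\phi\ge1/K$.

(A2) $x_t^\top\beta_t^0\in I$ and $|z_t^0|\le K$.

(A3) On $I$, the derivative $g'$ is $K$-Lipschitz and $1/K\le g'\le K$.

(A4) The smallest eigenvalue of $J_t$ is at least $1/K$.
\end{assumption}

These are conditional versions of the assumptions of \citet{LHLH21}, without independence or identical distributions. For the linear, logistic and Poisson models, their Assumption 1 implies ours for some $K$; in particular, $z_t^0$ is $\Theta_{t,rr}$ times their bounded population nodewise residual. We impose no upper bound on the eigenvalues of $J_t$, and the law of $x_t$ may change at every step.

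We measure sparsity and drift by a single quantity. For a predictable path $u$, with $u_0=0$, define its \emph{complexity}
\[
\CN(u)=1+\inf_\delta\ \E\sum_{t=1}^N\sum_{k=1}^p\left[L\min\Big(1,\frac{|u_{t,k}-u_{t-1,k}|}\delta\Big)+\min(\delta^2,\delta|u_{t,k}|)\right].
\]
The infimum is over \emph{admissible} $\delta$, meaning that $\delta\in(0,1]$ and $\sum_k\min(\delta^2,\delta|u_{t,k}|)\le1$ almost surely for all $t\le N$. Every $\delta\le p^{-1/2}$ is admissible.

The main example is a path that satisfies, with $s\ge1$,
\begin{equation}\label{eq:class}
\max_{t\le N}\|\beta_t^0\|_0\le s,\qquad \sum_{t=2}^N\|\beta_t^0-\beta_{t-1}^0\|_0\le S,\qquad\sum_{t=2}^N\|\beta_t^0-\beta_{t-1}^0\|_1\le V .
\end{equation}
The active set may move, and there is no condition on the sizes or spacing of the changes. Put
\[
\Gamma=s\log p+\Gamma_1,\qquad \Gamma_1=\min\{S\log p,\ (Ns)^{1/3}(V\log p)^{2/3}\}.
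\]
Then
\begin{equation}\label{eq:CGamma}
\CN(\beta^0)\le 2\Gamma L/\log p\qquad\text{whenever }\Gamma\le N .
\end{equation}
Indeed, letting $\delta\to0$ gives $\CN(\beta^0)\le1+(s+S)L$. This settles the case $\Gamma_1=S\log p$, and also the case $V=0$, where we may take $S=0$. Otherwise let $\delta=\{V\log p/(Ns)\}^{1/3}$, which is admissible because $s\delta^2=\Gamma_1/N\le1$. It gives $\CN(\beta^0)\le1+sL+LV/\delta+Ns\delta^2$, where $V/\delta=\Gamma_1/\log p$.

We first bound the tracking error.

\begin{theorem}\label{thm:track}
Under Assumption \ref{ass},
\[
\sum_{t=1}^N\E\Big[\|\hb_t-\beta_t^0\|_2^2+\{x_t^\top(\hb_t-\beta_t^0)\}^2\Big]\le C\Big\{\CN(\beta^0)+\sum_{t=1}^N\rho_t\Big\}.
\]
\end{theorem}

The remainder of the debiased estimator obeys the same bound, simultaneously at all interim times.

\begin{theorem}\label{thm:expansion}
Under Assumption \ref{ass},
\[
n(\hth_n-\theta_n)=\sum_{t=1}^nz_t\varepsilon_t+\Pi_n,\qquad \E\max_{n\le N}|\Pi_n|\le C\Big\{\CN(\beta^0)+\sum_{t=1}^N\rho_t\Big\}.
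\]
\end{theorem}

Our main result is the following.

\begin{theorem}\label{thm:normal}
Suppose that Assumption \ref{ass} holds and $\CN(\beta^0)=o(\sqrt N)$. In each of the two cases below,
\[
\frac{\sqrt N(\hth_N-\theta_N)}{\widehat\sigma_N}\to\mathcal N(0,1)\ \text{ in distribution},\qquad \widehat\sigma_N^2=\sigma_N^2+o_p(1).
\]

(i) The tuning is $\rho_t=0$. Here $\sigma_N^2=\phi K^6$.

(ii) The tuning is $\rho_t=t^{-1/2}$, $\CN(v^0)=o(N)$, and $N^{-1}\sum_{t\le N}(\Theta_{t,rr}-\E\Theta_{t,rr})=o_p(1)$. Here $\sigma_N^2=\phi N^{-1}\sum_{t\le N}\E\Theta_{t,rr}$, and moreover
\[
\sqrt N(\hth_N-\theta_N)=\frac1{\sqrt N}\sum_{t=1}^Nz_t^0\varepsilon_t+o_p(1).
\]
\end{theorem}

The last condition in (ii) holds automatically when the $J_t$ are nonrandom, as they are for independent observations and a nonrandom path. In a homogeneous stream, $\CN(\beta^0)\le1+s_0L$ and $\CN(v^0)\le1+(s_r+1)L$, which gives the next statement.

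\begin{corollary}\label{cor:iid}
Let the observations be i.i.d.\ with a fixed coefficient vector, let Assumption \ref{ass} hold, and take $\rho_t=t^{-1/2}$. If
\[
s_0L=o(\sqrt N)\qquad\text{and}\qquad(s_r+1)L=o(N),
\]
then the conclusion of Theorem \ref{thm:normal}(ii) holds with $\theta_N=\beta_r^0$ and $\sigma_N^2=\phi\Theta_{rr}$, for any number and sizes of batches.
\end{corollary}

\begin{remark}
The variance $\phi\Theta_{rr}$ is that of the offline debiased lasso \citep{vdG14}. Already for $q=2$, the conditions of Corollary \ref{cor:iid} are implied by \eqref{eq:old}. Ignoring logarithms, the permitted $s_0$ rises from $N^{1/4}$ to $N^{1/2}$, and the permitted $s_r$ from $N^{1/2}/s_0$ to $N$. Theorem \ref{thm:normal}(i) removes the condition on $s_r$ at the cost of a constant factor in the variance.
\end{remark}

We now show that the condition on the drift cannot be improved. Let $\mathcal P$ be the class of logistic streams with independent observations and covariates uniform on $\{-1,1\}^p$ that have the following properties. The path $\beta^0$ is nonrandom and satisfies \eqref{eq:class}, the target $\beta^0_{t,r}$ does not depend on $t$, and Assumption \ref{ass} holds with $I=[-2,2]$. Here $K$ is any fixed number exceeding a suitable absolute constant.

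\begin{theorem}\label{thm:minimax}
Fix $\gamma\in(0,1)$, and let $2\le s\le p$ and $N\le p^{1-\gamma}$.

(i) Take $\rho_t=0$ and $q=\lceil N^\gamma\rceil$. If $\Gamma\le N$, every stream that satisfies Assumption \ref{ass} and \eqref{eq:class} has
\[
\E|\hth_N-\theta_N|\le C(N^{-1/2}+\Gamma/N).
\]

(ii) Every estimator $\widetilde\theta$ based on all $N$ observations has
\[
\sup_{\mathcal P}\E|\widetilde\theta-\theta_N|\ge c\{N^{-1/2}+\min(\Gamma/N,\,1/s)\}.
\]
In particular, the minimax rate is $N^{-1/2}+\Gamma/N$ whenever $s\Gamma\le N$.
\end{theorem}

\begin{corollary}\label{cor:iff}
In the setting of Theorem \ref{thm:minimax}, the following are equivalent.

(a) $\Gamma=o(\sqrt N)$.

(b) There are statistics $\widetilde\theta$ and $\widetilde\sigma$ and a constant $\bar\sigma$ such that, along every sequence of laws in $\mathcal P$, $P(0<\widetilde\sigma\le\bar\sigma)\to1$ and $\sqrt N(\widetilde\theta-\theta_N)/\widetilde\sigma\to\mathcal N(0,1)$ in distribution.

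When (a) holds, the one-pass statistics \eqref{eq:est}, tuned as in Theorem \ref{thm:minimax}(i), satisfy (b).
\end{corollary}

\begin{remark}
Condition (a) says that $s\log p=o(\sqrt N)$ and
\[
\min\left\{\frac{S\log p}{N^{1/2}},\ \frac{V\sqrt s\,\log p}{N^{1/4}}\right\}\to0 .
\]
Thus one abrupt change in one coefficient costs as much as one more active variable. The covariate law is known in $\mathcal P$, so the obstruction does not come from estimating the design. It comes from the nonlinear link, through which undetectable nuisance signals attenuate the target coefficient.
\end{remark}

\section{Discussion}\label{sec:disc}

We have shown that online inference in a high-dimensional GLM does not require a homogeneous stream. In logistic regression, a one-pass procedure tolerates as much drift as any procedure that keeps all the data.

Some limitations remain. First, the results concern a new estimator and do not extend the range of validity of ODL itself. The estimator uses the bound $K$, its constants are conservative, and we report no numerical study. Second, when $\CN(v^0)$ is not $o(N)$, our intervals have the optimal order of length but not the offline variance. Third, the sharp threshold is attained with storage $\mathcal O(pN^\gamma)$, while storage $\mathcal O(p\log N)$ costs a factor $\log N$ in our bound. We do not know whether this factor is needed.

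\section*{Appendix}

We prove Theorems \ref{thm:track}--\ref{thm:minimax} and Corollary \ref{cor:iff} in order. After the linear extension of $g$, (A3) holds on all of $\mathbb R$. By (A3) and (A4), every $\F_{t-1}$-measurable vector $h$ satisfies
\begin{equation}\label{eq:eig}
\|h\|_2^2\le K^2\,\E_{t-1}(x_t^\top h)^2 .
\end{equation}
Hence $\|\beta^0_t\|_2\le K^2$ and $\|v_t^0\|_2\le K^2$. Also $|z_t|\le K^4$, $|\hw_tz_t|\le K^4$ and $\|a_t\|_\infty\le2K^5$.

For a tracker, write $\xi_t=\|G_t\|_\infty$ and $T_t=\sum_k\int(u-m_{t,k})^2d\pi_{t,k}$. Step 2 gives $\|m_t\|_2^2+T_t\le R^2$. The following lemma is deterministic in the scores, so it can be applied to each realization of the data. Its proof comes last.

\begin{lemma}\label{lem:tracker}
Fix any scores $G_1,\dots,G_N$. Let $\bar u_0=0,\bar u_1,\dots,\bar u_N$ be random vectors on an auxiliary probability space with expectation $\Eb$, such that $\|\bar u_t\|_\infty\le R-1$ and $\Eb\|\bar u_t\|_2^2\le R^2-1$. Put
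\[
u_t=\Eb\bar u_t,\qquad\kappa_t=\Eb\|\bar u_t-u_t\|_2^2+\frac1N,\qquad A=\Eb\sum_{t=1}^N\|\bar u_t-\bar u_{t-1}\|_0 .
\]
Then, for every $n\le N$,
\[
\sum_{t\le n}G_t^\top(u_t-m_t)\le\sum_{t\le n}P_t+C(LA+1),
\]
where $P_t=(\eta\xi_t^2+\lambda)(\|u_t-m_t\|_2^2+\kappa_t)+(\eta\xi_t^2-\lambda/3)T_t$.
\end{lemma}

We apply the lemma to randomly rounded paths. Let $u$ be a predictable path with $\|u_t\|_2\le K^2$, and let $\delta$ be admissible. With one auxiliary variable $U$, uniform on $[0,1)$, set
\[
\bar u_{t,k}=\delta\lfloor u_{t,k}/\delta+U\rfloor .
\]
Then $\Eb\bar u_{t,k}=u_{t,k}$ and $|\bar u_{t,k}-u_{t,k}|\le1$. If $\varphi$ is the fractional part of $u_{t,k}/\delta$, the variance of $\bar u_{t,k}$ is $\delta^2\varphi(1-\varphi)\le\min(\delta^2,\delta|u_{t,k}|)$. Rounding is monotone, so $\Eb|\bar u_{t,k}-\bar u_{t-1,k}|=|u_{t,k}-u_{t-1,k}|$. A nonzero jump has size at least $\delta$, so its probability is at most $\min(1,|u_{t,k}-u_{t-1,k}|/\delta)$. The hypotheses of the lemma therefore hold, and we can fix $\delta$ such that $\kappa_t$ is predictable and
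\begin{equation}\label{eq:round}
\kappa_t\le2,\qquad \E\Big(LA+\sum_{t\le N}\kappa_t\Big)\le2\,\CN(u).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:track}]
Write
\[
\Delta_t=\beta_t^0-\hb_t,\quad\Delta_t^\pm=\beta_t^0-m_t^\pm=\Delta_t\mp d_t,\quad Q_t^\pm=\E_{t-1}(x_t^\top\Delta_t^\pm)^2,\quad D_n=\sum_{t\le n}a_t^\top d_t .
\]

We start with the property for which $z_t$ was chosen:
\[
(w_tz_t^0-\hw_tz_t)(x_t^\top d_t-\rho_tz_t)\le0 .
\]
If $|z_t|<B_t$, the second factor vanishes. If $z_t=B_t$, the second factor is nonnegative, and the first is nonpositive because $|w_tz_t^0|\le K^2\le\hw_tB_t$. The case $z_t=-B_t$ is symmetric. Since $e_r=J_tv_t^0=\E_{t-1}(w_tz_t^0x_t)$ and $d_t$ is predictable, it follows that
\begin{equation}\label{eq:key}
\E_{t-1}(a_t^\top d_t)=\E_{t-1}\{(w_tz_t^0-\hw_tz_t)x_t^\top d_t\}\le\rho_t\omega_t,
\end{equation}
where $\omega_t=\E_{t-1}\{(w_tz_t^0-\hw_tz_t)z_t\}$ satisfies $|\omega_t|\le C$. Define
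\[
H=\CN(\beta^0)+\sum_{t\le N}\rho_t\,\E|\omega_t|\ge1 .
\]
We prove Theorems \ref{thm:track} and \ref{thm:expansion} with the sharper bound $CH$.

Apply Lemma \ref{lem:tracker} to each tracker, with the rounding of $\beta^0$. We have $g'\ge1/K$ and $\pm a_t^\top\Delta_t^\pm=\pm a_t^\top\Delta_t-a_t^\top d_t$. Therefore, for all $n\le N$,
\begin{equation}\label{eq:path}
\sum_{t\le n}\Big\{\varepsilon_tx_t^\top\Delta_t^\pm+\frac{(x_t^\top\Delta_t^\pm)^2}K\pm a_t^\top\Delta_t\Big\}\le D_n+\sum_{t\le n}P_t^\pm+C(LA+1).
\end{equation}
From $\xi_t^\pm\le K|\varepsilon_t|+K^2|x_t^\top\Delta_t^\pm|+2K^5$ we get
\begin{equation}\label{eq:xi}
\eta\,\E_{t-1}(\xi_t^\pm)^2\le15\eta K^{10}(1+Q_t^\pm)=\frac{\lambda(1+Q_t^\pm)}{6R^2}.
\end{equation}
The quantity $\|\Delta_t^\pm\|_2^2+\kappa_t+T_t^\pm$ is predictable and at most $5R^2$. By \eqref{eq:xi}, \eqref{eq:eig} and $3\lambda K^2=1/(2K)$,
\begin{align}
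\E_{t-1}P_t^\pm&\le\lambda Q_t^\pm+\frac\lambda6(\|\Delta_t^\pm\|_2^2+\kappa_t+T_t^\pm)+\lambda(\|\Delta_t^\pm\|_2^2+\kappa_t)-\frac\lambda3T_t^\pm\nonumber\\
&\le\frac{Q_t^\pm}{2K}+\kappa_t-\frac\lambda6T_t^\pm.\label{eq:P}
\end{align}
Take expectations in \eqref{eq:path} at $n=N$ and add the two inequalities. The terms $\pm a_t^\top\Delta_t$ cancel, and \eqref{eq:round} gives
\begin{equation}\label{eq:energy}
\sum_{t\le N}\E\Big\{\frac{Q_t^++Q_t^-}{2K}+\frac\lambda6(T_t^++T_t^-)\Big\}\le2\E D_N+C\,\CN(\beta^0)\le CH .
\end{equation}
The last step uses \eqref{eq:key}. Since $\Delta_t=(\Delta_t^++\Delta_t^-)/2$, the theorem follows from \eqref{eq:energy} and \eqref{eq:eig}.

For later use, the left side of \eqref{eq:energy} is nonnegative, so
\begin{equation}\label{eq:omega}
\sum_{t\le N}\rho_t\,\E\omega_t\ge\E D_N\ge-C\,\CN(\beta^0).
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:expansion}]
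By (A3),
\[
|g(x_t^\top\beta^0_t)-g(x_t^\top\hb_t)-\hw_tx_t^\top\Delta_t|\le K(x_t^\top\Delta_t)^2/2 .
\]
Substituting this in \eqref{eq:est} gives
\begin{equation}\label{eq:taylor}
\Big|\Pi_n+\sum_{t\le n}a_t^\top\Delta_t\Big|\le C\sum_{t\le N}(x_t^\top\Delta_t)^2,
\end{equation}
and the right side has expectation at most $CH$. Next, $P_t^\pm+\lambda T_t^\pm/3\ge0$. The two inequalities \eqref{eq:path} therefore yield, for all $n\le N$,
\begin{equation}\label{eq:sandwich}
\Big|\sum_{t\le n}a_t^\top\Delta_t\Big|\le D_n+\Xi,
\end{equation}
where
\[
\Xi=\sum_\pm\Big\{\max_{n\le N}\Big|\sum_{t\le n}\varepsilon_tx_t^\top\Delta_t^\pm\Big|+\sum_{t\le N}\Big(P_t^\pm+\frac\lambda3T_t^\pm\Big)\Big\}+C(LA+1).
\]
By Doob's inequality and \eqref{eq:energy}, each maximum has expectation at most $C\sqrt H\le CH$. Together with \eqref{eq:round}, \eqref{eq:P} and \eqref{eq:energy}, this gives $\E\Xi\le CH$.

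By \eqref{eq:key}, $D_n$ is at most $\sum_{t\le N}\rho_t|\omega_t|$ plus the martingale $\sum_{t\le n}\{a_t^\top d_t-\E_{t-1}(a_t^\top d_t)\}$. Since $d_t=(\Delta_t^--\Delta_t^+)/2$, \eqref{eq:eig} shows that
\[
\E_{t-1}(a_t^\top d_t)^2\le2d_{t,r}^2+2K^8\,\E_{t-1}(x_t^\top d_t)^2\le C(Q_t^++Q_t^-).
\]
Doob's inequality now gives $\E\max_{n\le N}\max(D_n,0)\le CH$. Using \eqref{eq:sandwich}, which also implies $D_n\ge-\Xi$, we obtain
\begin{equation}\label{eq:bias}
\E\max_{n\le N}|D_n|+\E\max_{n\le N}\Big|\sum_{t\le n}a_t^\top\Delta_t\Big|\le CH .
\end{equation}
With \eqref{eq:taylor}, this proves $\E\max_{n\le N}|\Pi_n|\le CH$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:normal}]
In both cases $H=\mathcal O(\sqrt N)$. By (A3) and \eqref{eq:energy},
\begin{equation}\label{eq:w}
\sum_{t\le N}\E(w_t-\hw_t)^2\le CH=\mathcal O(\sqrt N).
\end{equation}
We will show that
\begin{equation}\label{eq:goal}
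H=o(\sqrt N),\qquad \frac\phi N\sum_{t\le N}w_tz_t^2=\sigma_N^2+o_p(1).
\end{equation}

\medskip\noindent\textbf{Case (i).} Here $H=\CN(\beta^0)$ and $\hw_tz_t^2=K^6$, so \eqref{eq:goal} follows from \eqref{eq:w}.

\medskip\noindent\textbf{Case (ii).} We show that $z_t$ is close to $z_t^0$ on average. Put $H'=H+\CN(v^0)=o(N)$ and $\zeta=(H'/N)^{1/2}$, which is at most one for large $N$. Let $\bar\beta$ and $\bar v$ be independent roundings of $\beta^0$ and $v^0$, each satisfying \eqref{eq:round}. The path $\bar u=\bar\beta+\zeta\bar v$ has
\[
\|\bar u_t\|_\infty\le2K^2+2=R-1,\qquad\Eb\|\bar u_t\|_2^2\le4K^4+2\le R^2-1 .
\]
Its quantities $A$ and $\kappa_t$ are at most the sums of those of $\bar\beta$ and $\bar v$.

Apply Lemma \ref{lem:tracker} to the first tracker with this path. As $\|\Delta_t^++\zeta v_t^0\|_2^2\le2\|\Delta_t^+\|_2^2+2K^4\zeta^2$, \eqref{eq:eig} and \eqref{eq:xi} give $\E_{t-1}P_t\le C(Q_t^++T_t^++\kappa_t+\zeta^2)$. Hence, for all $n\le N$,
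\[
\sum_{t\le n}\E\{(G_t^+)^\top(\Delta_t^++\zeta v_t^0)\}\le C(H'+\zeta^2N).
\]
Write $g(x_t^\top\beta_t^0)-g(x_t^\top m_t^+)=\bar w_tx_t^\top\Delta_t^+$ with $\bar w_t\in[1/K,K]$. The $t$-th term on the left equals
\[
\E\{\bar w_t\,x_t^\top\Delta_t^+(x_t^\top\Delta_t^++\zeta z_t^0)\}+\E(a_t^\top\Delta_t-a_t^\top d_t)+\zeta\,\E(a_t^\top v_t^0).
\]
The first expectation is at least $-K^3\zeta^2/4$, by completing the square. The partial sums of the second are at least $-CH$, by \eqref{eq:bias}. Therefore
\begin{equation}\label{eq:probe}
\max_{n\le N}\sum_{t\le n}\E(a_t^\top v_t^0)\le C(H'/\zeta+\zeta N)=2C\sqrt{NH'}=o(N).
\end{equation}

We use the following elementary fact. If real numbers $c_t\le C$ have all partial sums up to $N$ at most $B>0$, then
\begin{equation}\label{eq:abel}
\sum_{t\le N}t^{-1/2}c_t\le N^{-1/2}\min(CN,B)+\sum_{t<N}t^{-3/2}\min(Ct,B)\le C\sqrt B .
\end{equation}
The first inequality is summation by parts, and the second follows by splitting the sum at $t=B$.

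As in \eqref{eq:key}, $\E_{t-1}(a_t^\top v_t^0)=\E_{t-1}\{(w_tz_t^0-\hw_tz_t)z_t^0\}$. Consequently
\begin{align*}
\E(a_t^\top v_t^0)-\E\omega_t&=\E\{w_t(z_t^0-z_t)^2+(w_t-\hw_t)z_t(z_t^0-z_t)\}\\
&\ge\frac1{2K}\E(z_t-z_t^0)^2-C\,\E(w_t-\hw_t)^2 .
\end{align*}
Multiply by $\rho_t=t^{-1/2}$ and sum over $t\le N$. The variables $a_t^\top v_t^0$ and $w_t-\hw_t$ are bounded, so \eqref{eq:abel} applies to \eqref{eq:probe} and to \eqref{eq:w}. The terms $\E\omega_t$ are controlled by \eqref{eq:omega}. We obtain $\sum_{t\le N}t^{-1/2}\E(z_t-z_t^0)^2=o(\sqrt N)$, and so
\begin{equation}\label{eq:zclose}
\sum_{t\le N}\E(z_t-z_t^0)^2=o(N).
\end{equation}

Now $\E|\omega_t|\le C\,\E(|z_t-z_t^0|+|w_t-\hw_t|)$. By the Cauchy--Schwarz inequality, \eqref{eq:w} and \eqref{eq:zclose}, $\sum_{t\le N}\E|\omega_t|=o(N)$. One more use of \eqref{eq:abel} gives $H=o(\sqrt N)$. The variables $w_t(z_t^0)^2-\Theta_{t,rr}$ are bounded martingale differences, so \eqref{eq:zclose} and the hypothesis on $\Theta_{t,rr}$ give the second part of \eqref{eq:goal}. Finally, \eqref{eq:zclose} shows that $\sum_{t\le N}(z_t-z_t^0)\varepsilon_t$ has second moment $o(N)$. Together with $\E|\Pi_N|\le CH$, this proves the expansion stated in (ii).

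\medskip\noindent\textbf{Both cases.} The sequence $\sigma_N^2$ is nonrandom and bounded away from zero and infinity, because $1/K\le\phi\le K^3$ and $K^{-3}\le1/J_{t,rr}\le\Theta_{t,rr}\le K$. The variables $z_t\varepsilon_t/(\sqrt N\sigma_N)$ are martingale differences for the filtration $\F_t\vee\sigma(x_{t+1})$. By \eqref{eq:goal}, the sum of their conditional variances tends to one in probability. The sum of their fourth moments is $\mathcal O(1/N)$. These two properties imply that their sum converges in distribution to $\mathcal N(0,1)$, by the martingale central limit theorem \citep[Corollary 3.1 and the remarks following it]{HH80}. Also $\Pi_N=o_p(\sqrt N)$.

It remains to treat $\widehat\sigma_N^2$. By (A1), $N^{-1}\sum_tz_t^2(\varepsilon_t^2-\phi w_t)=\mathcal O_p(N^{-1/2})$. By \eqref{eq:energy}, $N^{-1}\sum_tz_t^2\{g(x_t^\top\beta_t^0)-g(x_t^\top\hb_t)\}^2=\mathcal O_p(H/N)$. The Cauchy--Schwarz inequality and \eqref{eq:goal} give $\widehat\sigma_N^2=\sigma_N^2+o_p(1)$, and Slutsky's lemma completes the proof.
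\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
In part (i) we have $L\le C\log p$. The claim follows from Theorem \ref{thm:expansion}, \eqref{eq:CGamma} and $\E(\sum_{t\le N}z_t\varepsilon_t)^2\le CN$.

For part (ii), take $r=1$ and $g(u)=1/(1+e^{-u})$. A constant path $\theta e_1$ with $\theta\in[0,1]$ has $J_t$ equal to $g'(\theta)$ times the identity, so its law is in $\mathcal P$. The laws with $\theta=1$ and $\theta=1-N^{-1/2}$ have Kullback--Leibler divergence at most $1/8$. The two-point argument gives the lower bound $cN^{-1/2}$. For the other term, put
\[
c_2=\frac\gamma4,\qquad c_1=\frac{c_2}4,\qquad\delta^2=c_1\min\Big(\frac\Gamma{Ns},\frac1{s^2}\Big),\qquad M=\Big\lceil\frac{N\delta^2}{c_2\log p}\Big\rceil\le N .
\]

\medskip\noindent\textbf{The alternatives.} Divide $\{1,\dots,N\}$ into $M$ consecutive blocks of lengths $\ell_j\le2N/M$. Then $\ell_j\delta^2\le(\gamma/2)\log p$. Choose $s-1$ disjoint groups in $\{2,\dots,p\}$, each of size $p'=\lfloor(p-1)/(s-1)\rfloor\ge p/(2s)$. Independently for each block, draw a set $F$ by picking one index uniformly from each group. On that block let
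\[
\beta_t^0=e_1+\delta\sum_{k\in F}e_k .
\]
For a generic covariate vector $X$, the linear predictor is $X_1+h_F$, where $h_F=\delta\sum_{k\in F}X_k$ and $|h_F|\le s\delta\le1/2$.

We check that each such law is in $\mathcal P$. If $M=1$, \eqref{eq:class} is clear. If $M\ge2$, then $N\delta^2>c_2\log p$, so $\Gamma>4s\log p$ and hence $\Gamma\le2\Gamma_1$. The number of coordinate changes is at most
\[
2s(M-1)\le\frac{2sN\delta^2}{c_2\log p}\le\frac{4c_1\Gamma_1}{c_2\log p}\le S .
\]
Also $\delta^3\le(2c_1)^{3/2}V\log p/(Ns)$. The total variation is therefore at most $2sN\delta^3/(c_2\log p)\le4c_1V/c_2=V$.

In Assumption \ref{ass}, all eigenvalues of $J_t$ are at least $g'(2)$, and only the bound on $z_t^0$ needs an argument. The matrix $J_t$ is invariant under permutations of $F$ and under sign changes of coordinates outside $F\cup\{1\}$. Hence the oracle weight has the form $z^0=\Theta_{11}X_1+\mu h_F$ for a scalar $\mu$. Let $w=g'(X_1+h_F)$. The equation $J_tv_t^0=e_1$ gives $\E(wz^0h_F)=0$. Moreover,
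\[
|\E(wX_1h_F)|=|\E[\{g'(X_1+h_F)-g'(X_1)\}X_1h_F]|\le\E h_F^2 .
\]
Thus $|\mu|\le\Theta_{11}/g'(2)\le g'(2)^{-2}$, and $|z^0|$ is bounded by an absolute constant.

\medskip\noindent\textbf{The null.} Define $\theta'$ by $g(\theta')=\E g(1+h_F)$; it does not depend on $F$. On $[1/2,3/2]$ we have $g''\le-1/20$, so $g(1)-g(\theta')\ge(s-1)\delta^2/40$. Since $g$ is increasing and $1/4$-Lipschitz,
\begin{equation}\label{eq:gap}
\theta'\in[1/2,1],\qquad1-\theta'\ge\frac{s\delta^2}{20}=\frac{c_1}{20}\min\Big(\frac\Gamma N,\frac1s\Big).
\end{equation}
Let $\mathbb P_0$ be the law with constant path $\theta'e_1$, and $\mathbb P_1$ the mixture of the alternatives.

\medskip\noindent\textbf{Their distance.} Let $\Lambda_F$ be the likelihood ratio of one observation under $F$ against the null. Both laws are invariant under $(X,y)\mapsto(-X,1-y)$, so we may condition on $X_1=1$. Summing over $y\in\{0,1\}$ gives
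\[
\E_{\mathbb P_0}(\Lambda_F\Lambda_{F'})=1+\frac{\mathrm{Cov}\{g(1+h_F),g(1+h_{F'})\}}{g'(\theta')}.
\]
Given the covariates in $F\cap F'$, the two variables in the covariance are independent and have the same mean. This mean is a $1/4$-Lipschitz function of $h_{F\cap F'}$. The covariance thus lies in $[0,\delta^2|F\cap F'|/16]$. As $g'(\theta')\ge g'(1)>1/6$, the display is at most $\exp(\delta^2|F\cap F'|)$.

For independent draws, $|F\cap F'|$ is binomial with parameters $s-1$ and $1/p'$. Using independence across observations and blocks, and $e^u-1\le ue^u$, we get
\[
1+\chi^2(\mathbb P_1,\mathbb P_0)\le\prod_{j=1}^M\Big(1+\frac{e^{\ell_j\delta^2}-1}{p'}\Big)^{s-1}\le\exp(2s^2\delta^2Np^{\gamma/2-1})\le\exp(p^{-\gamma/2}/8).
\]
Hence the total variation distance satisfies
\begin{equation}\label{eq:tv}
\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le p^{-\gamma/4}/2 .
\end{equation}
For any estimator,
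\[
\E_{\mathbb P_0}|\widetilde\theta-\theta'|+\E_{\mathbb P_1}|\widetilde\theta-1|\ge(1-\theta')\{1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)\}\ge(1-\theta')/2 .
\]
Part (ii) now follows from \eqref{eq:gap}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
If (a) holds, then (b) follows from \eqref{eq:CGamma} and Theorem \ref{thm:normal}(i).

Suppose instead that (b) holds and $\Gamma/\sqrt N$ is bounded away from zero along a subsequence. Replace $s$ by $\min(s,\lceil\sqrt N\rceil)$. This can only shrink $\mathcal P$, and it keeps $\Gamma/\sqrt N$ bounded away from zero. By \eqref{eq:gap}, $\sqrt N(1-\theta')\ge c'$ along the subsequence, for some $c'>0$. Under $\mathbb P_0$, (b) gives $\liminf \mathbb P_0(\widetilde\theta\le1)\ge\Phi(c'/\bar\sigma)>1/2$, where $\Phi$ is the standard normal distribution function. Convergence along every sequence of laws is uniform convergence, so (b) also gives $\mathbb P_1(\widetilde\theta\le1)\to1/2$. This contradicts \eqref{eq:tv}, because $p\to\infty$.
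\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tracker}]
Let $Z'_{t,k}=\int e^{-\nu_tu^2}d\pi'_{t,k}$ and $Z_{t,k}=\int e^{f_{t,k}}d\pi_{t,k}$ be the normalizing constants of Steps 2 and 3. Together these two steps multiply the measure by $\exp\{\psi_{t,k}(u)\}$, where
\[
\psi_{t,k}(u)=f_{t,k}(u)-\log Z_{t,k}-\nu_tu^2-\log Z'_{t,k}.
\]
The normalization in Step 1 divides by at most $1+\alpha_t\le e^{\alpha_t}$. The atom at zero starts with mass one and never exceeds mass one, so for every $\tau'$,
\begin{equation}\label{eq:atom}
\sum_{t\le\tau'}\psi_{t,k}(0)\le\sum_{t\le\tau'}\alpha_t .
\end{equation}

Now let $\tau\le\tau'<\mathrm{next}(\tau)$ with $\tau'\le N$. After time $\tau'$, the component born at $\tau$ has mass at most one and density at least
\[
\frac{\alpha_\tau}{2R}\exp\Big[\sum_{t=\tau}^{\tau'}\{\psi_{t,k}(u)-\alpha_t\}\Big].
\]
Put $\iota=(pN)^{-1/2}$, and let $U'$ be a further auxiliary variable, uniform on $[-1,1]$ and independent of $\bar u$. For $|u_*|\le R-1$, integrate the density over $[u_*-\iota,u_*+\iota]$ and apply Jensen's inequality. This gives
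\[
\sum_{t=\tau}^{\tau'}\{\Eb\psi_{t,k}(u_*+\iota U')-\alpha_t\}\le\log\frac R{\alpha_\tau\iota}\le C\log(pN).
\]
An arbitrary interval $[\tau,\tau']\subset[1,N]$ can be cut at $\mathrm{next}(\tau),\mathrm{next}(\mathrm{next}(\tau)),\dots$. The largest power of $q$ dividing the left endpoint increases at each cut, so there are at most $1+\log_qN$ pieces. Hence, on every such interval,
\begin{equation}\label{eq:interval}
\sum_{t=\tau}^{\tau'}\{\Eb\psi_{t,k}(u_*+\iota U')-\alpha_t\}\le CL .
\end{equation}

Define $\widetilde u_{t,k}=0$ before the first jump of coordinate $k$ of $\bar u$, and $\widetilde u_{t,k}=\bar u_{t,k}+\iota U'$ from that jump on. Since $p\iota^2=1/N$,
\[
\Eb\widetilde u_t=u_t,\qquad\Eb\|\widetilde u_t-u_t\|_2^2\le\kappa_t,\qquad\Eb\|\widetilde u_t\|_2^2\le R^2 .
\]
Condition on $\bar u$. In each coordinate, apply \eqref{eq:atom} before the first jump, and apply \eqref{eq:interval} to each later interval of constancy within $[1,n]$. Then sum over $k$ and average over $\bar u$. As $p\sum_t\alpha_t<2$, we obtain
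\begin{equation}\label{eq:total}
\sum_{t\le n}\sum_k\Eb\psi_{t,k}(\widetilde u_{t,k})\le CLA+2 .
\end{equation}

It remains to bound the left side of \eqref{eq:total} from below. First,
\begin{equation}\label{eq:l1}
\sum_k\Eb f_{t,k}(\widetilde u_{t,k})\ge\eta G_t^\top(u_t-m_t)-\eta(\eta\xi_t^2+\lambda)(\|u_t-m_t\|_2^2+\kappa_t).
\end{equation}
Second, $1/Z'_{t,k}=\int e^{\nu_tu^2}d\pi_{t,k}$. Jensen's inequality and the choice of $\nu_t$ give
\begin{equation}\label{eq:l2}
-\sum_k\log Z'_{t,k}\ge\nu_t\sum_k\int u^2d\pi_{t,k}=\nu_tR^2\ge\nu_t\Eb\|\widetilde u_t\|_2^2 .
\end{equation}
Third, $e^{x-x^2}\le1+x+x^2$ for all real $x$. For $x\ge-1/2$ this follows from $\log(1+x)\ge x-x^2$, and for $x<-1/2$ from $e^{-3/4}<3/4\le1+x+x^2$. For $y\in[0,1]$ we have $e^{-y}\le1-y/2$, and so
\[
e^{x-x^2-y}\le(1+x+x^2)(1-y/2)\le1+x+x^2-y/3 .
\]
Take $x=\eta G_{t,k}(u-m_{t,k})$ and $y=\eta\lambda(u-m_{t,k})^2\le4R^2\eta\lambda\le1$, and integrate against $\pi_{t,k}$. The linear term integrates to zero. Using $\log Z\le Z-1$, we get
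\begin{equation}\label{eq:l3}
\sum_k\log Z_{t,k}\le\eta(\eta\xi_t^2-\lambda/3)T_t .
\end{equation}
Substituting \eqref{eq:l1}--\eqref{eq:l3} in \eqref{eq:total} and dividing by $\eta$ proves the lemma.
\end{proof}

\end{document}
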